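\documentclass{article}

\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage[title, titletoc]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\def\bx{\mathbf x}
\def\bm{\mathbf m}
\def\bmu{\boldsymbol \mu}
\def\bE{\mathbf E}
\def\one{\mathbf 1}
\def\RR{\mathbb R}
\def\Pn{\mathbb P_n}

\begin{document}

\title{A Short Proof of the Root-$n$ Consistency of\\
Overlapping Sliced Inverse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Overlapping sliced inverse regression (OSIR) is a dimension reduction method
that pools neighboring slices of the response. Zhang, Yu and Wu showed that its
eigenvalues and eigenvectors are asymptotically linear, by expanding the kernel
matrix factor by factor and then quoting perturbation theory. In this paper we
derive their theorem from the analysis of variance identity and the
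eigenvector equation itself. The argument uses no derivative, no delta method and
no quoted perturbation theorem. It treats all overlapping levels at once, gives
the influence functions explicitly, and improves the remainder from
$o_P(n^{-1/2})$ to $O_P(n^{-1})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In many regression problems a response $y\in\RR$ depends on a predictor
$\bx\in\RR^p$ only through a few linear combinations. This is expressed by the
model
\begin{equation}\label{eq:model}
y=f(B^\top\bx,\epsilon),
\end{equation}
in which $B$ is a $p\times K$ matrix, $f$ is unknown, and the noise $\epsilon$
is independent of $\bx$. The object to be estimated is the range of $B$, known as
the effective dimension reduction (EDR) space. Sliced inverse regression (SIR)
\cite{Li1991} estimates it by cutting the range of $y$ into slices and comparing
the covariance of the slice means of $\bx$ with the covariance of $\bx$.

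Several slicing schemes have been analyzed. In \cite{HsingCarroll1992} asymptotic
normality was obtained for slices of two observations, and in \cite{ZhuNg1995}
for slices of any fixed size or of growing size. In \cite{Portier2016} it was
shown that placing the slice boundaries at sample quantiles changes the limit
law. Estimators that combine several slicings were introduced in
\cite{ZhuZhuFeng2010, CookZhang2014}.

Zhang, Yu and Wu \cite{ZYW} proposed overlapping sliced inverse regression
(OSIR), which at level $L$ merges every $L+1$ consecutive slices into a bundle.
Their main theorem \cite[Theorem 2]{ZYW} states that, for $L=1$, the errors of
the leading eigenvalues and eigenvectors are averages of i.i.d.\ terms up to
$o_P(n^{-1/2})$. The proof runs through a chain of stochastic expansions and ends
by quoting perturbation formulas. The proof for higher levels is omitted there
because of the amount of computation.

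We give a self-contained proof, about one page long, for all $L$. It rests on two
observations. First, the analysis of variance identity shows that both matrices
in the OSIR eigenproblem are sample means up to explicit terms of order $1/n$.
Second, the sample eigenvector equation, written in the population eigenbasis,
already has the form of the desired expansion. Both identities are classical, and
our contribution is to show that they suffice.

Section \ref{sec:osir} recalls the estimator. Section \ref{sec:main} states the
theorem and discusses its hypotheses. Section \ref{sec:connect} compares the
proof with earlier ones and gives the sources of its ingredients, and Section
\ref{sec:conclusion} contains closing remarks. Appendices \ref{proof:means} and
\ref{proof:consistency} make up the whole proof of the theorem. Appendix
\ref{proof:equal} proves a supplement on slices chosen from the data.

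\section{Overlapping Sliced Inverse Regression}
\label{sec:osir}

Let $(\bx_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(\bx,y)$. We write
$v^{\otimes2}=vv^\top$ and $\Pn g=\frac1n\sum_{i=1}^n g(\bx_i,y_i)$. The setting
is that of the proof in \cite[Appendix B]{ZYW}. The predictor has finite fourth
moments, mean $\bmu$ and nonsingular covariance matrix $\Sigma$, and the slices
$s_1,\ldots,s_H$ form a fixed partition of $\RR$. The sample mean is $\bar\bx$
and the sample covariance matrix is
$\hat\Sigma=\frac1n\sum_{i}(\bx_i-\bar\bx)^{\otimes2}$.

Fix a level $0\le L\le H-1$. The \emph{bundles} are the sets
$s_h\cup\cdots\cup s_{h+L}$ for $h=1-L,\ldots,H$, where slices with an index
outside $\{1,\ldots,H\}$ are empty. Thus every value of $y$ lies in exactly $L+1$
bundles. For a Borel set $A\subset\RR$, let $n_A$ be the number of $y_i$ in $A$,
let $\hat\bm_A$ be the average of the corresponding $\bx_i$, and put
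$\pi_A=P(y\in A)$ and $\bm_A=\bE(\bx\,|\,y\in A)$. We set $\hat\bm_A=0$ if
$n_A=0$. A bundle with $\pi_A=0$ almost surely contains no observation and is
left out. With $\sum_A$ denoting summation over the bundles, the OSIR kernel
matrix and its population version are
\[
\hat\Gamma=\frac1{L+1}\sum_A\frac{n_A}{n}\,(\hat\bm_A-\bar\bx)^{\otimes2},
\qquad
\Gamma=\frac1{L+1}\sum_A\pi_A\,(\bm_A-\bmu)^{\otimes2}.
\]
These are the matrices $\hat\Gamma_H^{(L)}$ and $\Gamma_H^{(L)}$ of \cite{ZYW}.
The case $L=0$ is SIR.

By the spectral theorem, the generalized eigenvalue problems
\[
\Gamma\beta_j=\lambda_j\Sigma\beta_j,\qquad
\hat\Gamma\hat\beta_j=\hat\lambda_j\hat\Sigma\hat\beta_j,\qquad j=1,\ldots,p,
\]
have solutions for which the $\beta_j$ are orthonormal with respect to $\Sigma$
and the $\hat\beta_j$ are orthonormal with respect to $\hat\Sigma$. We list the
eigenvalues in decreasing order and choose the signs so that
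$\beta_j^\top\Sigma\hat\beta_j\ge0$. The event that $\hat\Sigma$ is singular has
probability tending to zero and can be ignored. OSIR estimates the EDR space by
the span of $\hat\beta_1,\ldots,\hat\beta_K$.

\section{Consistency by variance decomposition}
\label{sec:main}

The matrix $\hat\Gamma$ measures the scatter between bundles. It is awkward to
expand, because its weights and its means all fluctuate at order $n^{-1/2}$. We
look instead at $\hat\Sigma-\hat\Gamma$, the scatter within bundles. This is a
sum of squares about sample means, and such a sum changes only to second order
when the sample means are replaced by the true ones.

\subsection{Both matrices are nearly sample means}
\label{sec:means}

Define the total scatter and the within-bundle scatter of one observation by
\[
T=(\bx-\bmu)^{\otimes2},\qquad
W=\frac1{L+1}\sum_A\one_A(y)\,(\bx-\bm_A)^{\otimes2}.
\]
Both have finite second moments.

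\begin{proposition}\label{means}
We have $\Sigma=\bE T$, $\Gamma=\bE(T-W)$, and
\[
\hat\Sigma=\Pn T+O_P(\tfrac1n),\qquad \hat\Gamma=\Pn(T-W)+O_P(\tfrac1n).
\]
\end{proposition}

Appendix \ref{proof:means} proves this and gives both remainders exactly.

\subsection{Root-$n$ consistency at every level}
\label{sec:consistency}

\begin{theorem}\label{main}
Suppose that $\lambda_k$ is distinct from all other $\lambda_j$. Put
$r_k=\big((1-\lambda_k)T-W\big)\beta_k$ and
\[
\xi_k=\beta_k^\top r_k,\qquad
\Upsilon_k=\sum_{j\ne k}\frac{\beta_j^\top r_k}{\lambda_k-\lambda_j}\,\beta_j
-\frac{\beta_k^\top T\beta_k-1}{2}\,\beta_k .
\]
These functions of $(\bx,y)$ have mean zero and finite second moments, and
\[
\hat\lambda_k=\lambda_k+\frac1n\sum_{i=1}^n\xi_k(\bx_i,y_i)+O_P(\tfrac1n),
\qquad
\hat\beta_k=\beta_k+\frac1n\sum_{i=1}^n\Upsilon_k(\bx_i,y_i)+O_P(\tfrac1n).
\]
\end{theorem}

We prove this in Appendix \ref{proof:consistency}. Taking $L=1$ and
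$k=1,\ldots,K$ gives \cite[Theorem 2]{ZYW}. Joint asymptotic normality then
follows from the central limit theorem.

The hypothesis in \cite{ZYW} that $\lambda_1,\ldots,\lambda_K$ are distinct has
to be read as including $\lambda_K>\lambda_{K+1}$ when $K<p$. Under model
\eqref{eq:model} and the linear conditional mean condition of \cite{Li1991}, this
just says $\lambda_K>0$. Without it $\beta_K$ is not identified, and the formulas
of \cite{ZYW} divide by zero. For example, let $H=2$ and let $\bx\sim N(0,I_2)$
be independent of $y$. Then $\lambda_1=\lambda_2=0$, and once both slices are
occupied the line spanned by $\hat\beta_1$ is uniformly distributed, so it
approaches no fixed line.

\subsection{Slices of equal size}
\label{sec:equal}

In practice the $h$-th slice is often taken to consist of the observations whose
responses have ranks in $\big(n(h-1)/H,\,nh/H\big]$. Let $y$ have a continuous
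distribution function $F$ and put $u=F(y)$. The matching population slices, which
define $\Gamma$, are given by $(h-1)/H<u\le h/H$.

The proof in \cite{ZYW} does not treat this variant, and here the conclusion can
fail without a further hypothesis. Take $x=\pm1$ with equal probabilities,
$y=x|\epsilon|$ with $\epsilon$ standard normal, $H=2$, $L=1$ and $n$ even. Then
$\lambda_1=\frac12$, $\hat\Gamma=\frac12(1-|\bar x|)^2$ and
$\hat\Sigma=1-\bar x^2$. Hence $\sqrt n(\hat\lambda_1-\lambda_1)$ converges in
law to $V=-|Z|$, with $Z$ standard normal. If $V$ were the limit of
$n^{-1/2}\sum_i\xi(x_i,y_i)$, splitting the sum into halves would show that $V$
has the law of $(V+V')/\sqrt2$, where $V'$ is an independent copy. This is
impossible because $\bE V\ne0$.

The cause is a jump of the inverse regression curve at a slice boundary. It is
enough to exclude such jumps.

\begin{proposition}\label{equal}
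Let the slices be defined by ranks as above, with $F$ continuous. Suppose that
$\lambda_k$ is distinct from all other $\lambda_j$, and that some version of
$\bm(t)=\bE(\bx\,|\,u=t)$ is continuous at $t=h/H$ for $0<h<H$. Then each of
$\hat\lambda_k-\lambda_k$ and $\hat\beta_k-\beta_k$ has the form
$\Pn g+o_P(n^{-1/2})$, where $g$ has mean zero and finite second moments.
\end{proposition}

This supplement is proved in Appendix \ref{proof:equal}. Theorem \ref{main} does
not depend on it.

\section{Connections with existing proofs}
\label{sec:connect}

The closest work is the proof in \cite{ZYW}. It expands six quantities in turn:
the bundle probability, its reciprocal, the bundle sum, the bundle mean, the
weighted outer product of that mean, and $\bar\bx\bar\bx^\top$. It then quotes
the expansion of $\hat\Sigma$ and the perturbation formulas for eigenvalues and
eigenvectors. Here the single identity \eqref{eq:anova} replaces all seven
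expansions, and the perturbation formulas are proved. We note that the formulas
in the arXiv version of \cite{ZYW} add the multiple of $\hat\Sigma-\Sigma$ that
\eqref{eq:value} and \eqref{eq:vector} subtract. The minus sign is the correct
one, since multiplying both matrices by a common factor leaves the eigenvalues
unchanged. Their theorem, which asserts only the existence of $\xi_k$ and
$\Upsilon_k$, is unaffected.

The shortest alternative known to us is the general one. One writes
$(\hat\Gamma,\hat\Sigma)$ as a smooth function of sample moments and applies the
delta method, using the differentiability of a simple eigenvalue and its
eigenvector. That differentiability carries the difficulty. It is usually proved
by the implicit function theorem or by contour integration of the resolvent; see
\cite{Magnus1985, GLO2020}. One must also match the differentiable branch with
the $k$-th ordered eigenvalue, and compute the derivatives of both maps to find
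$\xi_k$ and $\Upsilon_k$. Of these steps our proof keeps only the matching, which
is a dimension count. Its only tools are the spectral theorem and the
inequalities of Markov and Chebyshev.

The ingredients themselves are not new. Approaching SIR through the within-slice
covariance goes back to \cite{Li1991} and underlies
\cite{HsingCarroll1992, ZhuNg1995}. The dimension count is the usual proof of the
Courant--Fischer and Weyl theorems \cite{HornJohnson}. Working in the population
eigenbasis is the method of Anderson \cite{Anderson1963} for principal
components. Equation \eqref{eq:coord} is the two-matrix form of the identity
behind \cite[Lemma 5.1]{HallHorowitz2007}, which was also used in
\cite{KokoszkaReimherr2013} to obtain asymptotic normality. Influence functions
for SIR were computed by differentiation in
\cite{Prendergast2005, PrendergastSmith}, and for $L=0$ our $\xi_k$ agrees with
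\cite[Lemma 2]{PrendergastSmith}. Finally, the boundary correction in Appendix
\ref{proof:equal} is the one obtained by empirical process methods in
\cite[Theorem 3]{Portier2016}.

\section{Conclusions and Discussions}
\label{sec:conclusion}

We have proved the consistency theorem of \cite{ZYW} by elementary algebra, for
every overlapping level and with remainder $O_P(1/n)$. The only property of the
bundles that the proof uses is that they cover every response equally often. It
therefore applies unchanged to the average of the SIR kernel matrices of finitely
many fixed partitions.

As in \cite{ZYW}, both $p$ and $H$ are fixed throughout. We make no claim about
$H$ proportional to $n$, the regime of \cite{HsingCarroll1992}, where the last
term of \eqref{eq:within} need not be negligible.

\begin{appendices}

\section{Proof of Proposition \ref{means}}
\label{proof:means}

\begin{proof}
For any set $A$ and any vector $a$, expanding the squares gives
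\begin{equation}\label{eq:anova}
\sum_{y_i\in A}(\bx_i-a)^{\otimes2}-n_A(\hat\bm_A-a)^{\otimes2}
=\sum_{y_i\in A}\bx_i^{\otimes2}-n_A\hat\bm_A^{\otimes2}.
\end{equation}
So the left side takes the same value at $a=\bar\bx$ and at $a=\bm_A$. Sum this
equality over the bundles and divide by $(L+1)n$. Since each $y_i$ lies in $L+1$
bundles, we get
\begin{equation}\label{eq:within}
\hat\Sigma-\hat\Gamma
=\Pn W-\frac1{(L+1)n}\sum_A n_A(\hat\bm_A-\bm_A)^{\otimes2}.
\end{equation}
The same equality for $A=\RR$ reads
$\hat\Sigma=\Pn T-(\bar\bx-\bmu)^{\otimes2}$. With expectations in place of
sample averages, these two computations give $\Sigma-\Gamma=\bE W$ and
$\Sigma=\bE T$.

Given which $y_i$ fall in $A$, the vector $\hat\bm_A$ is an average of $n_A$
independent draws from the law of $\bx$ given $y\in A$. Hence
\[
\bE\big(n_A\|\hat\bm_A-\bm_A\|^2\big)
\le\bE\big(\|\bx-\bm_A\|^2\,\big|\,y\in A\big)<\infty,
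\]
for each bundle and for $A=\RR$. By Markov's inequality both remainders are
$O_P(1/n)$.
\end{proof}

\section{Proof of the root-$n$ consistency}
\label{proof:consistency}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\delta=n^{-1/2}$, $\Delta_\Gamma=\hat\Gamma-\Gamma$ and
$\Delta_\Sigma=\hat\Sigma-\Sigma$. By Proposition \ref{means} and Chebyshev's
inequality, $\Delta_\Gamma$ and $\Delta_\Sigma$ are $O_P(\delta)$. Since $\Sigma$
is positive definite, it follows that $\hat\beta_k=O_P(1)$, and that the
quotients $R(v)=v^\top\Gamma v/v^\top\Sigma v$ and
$\hat R(v)=v^\top\hat\Gamma v/v^\top\hat\Sigma v$ differ by $O_P(\delta)$
uniformly in $v\ne0$. The spans of $\hat\beta_1,\ldots,\hat\beta_k$ and of
$\beta_k,\ldots,\beta_p$ have dimensions adding up to $p+1$, so they share some
$v\ne0$, and for it $\hat\lambda_k-\lambda_k\le\hat R(v)-R(v)$. Exchanging the
roles of the two problems, we conclude that
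$\hat\lambda_k=\lambda_k+O_P(\delta)$.

Write $\hat\beta_k=\sum_jc_j\beta_j$, so that
$c_j=\beta_j^\top\Sigma\hat\beta_k$ and $c_k\ge0$. The equations
$\beta_j^\top(\hat\Gamma-\hat\lambda_k\hat\Sigma)\hat\beta_k=0$ and
$\hat\beta_k^\top\hat\Sigma\hat\beta_k=1$ say exactly that
\begin{align}
(\hat\lambda_k-\lambda_j)\,c_j
&=\beta_j^\top(\Delta_\Gamma-\hat\lambda_k\Delta_\Sigma)\hat\beta_k,
\qquad j=1,\ldots,p,\label{eq:coord}\\
\textstyle\sum_jc_j^2-1&=-\hat\beta_k^\top\Delta_\Sigma\hat\beta_k.\label{eq:norm}
\end{align}
The right sides are $O_P(\delta)$. For $j\neq k$ the factor
$\hat\lambda_k-\lambda_j$ has a nonzero limit, so \eqref{eq:coord} gives
$c_j=O_P(\delta)$. Then \eqref{eq:norm} gives
$|c_k-1|\le|c_k^2-1|=O_P(\delta)$. Thus $\hat\beta_k=\beta_k+O_P(\delta)$.

Now read the same equations up to errors $O_P(\delta^2)$. On the right sides we
may drop the hats. The left side of \eqref{eq:coord} becomes
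$\hat\lambda_k-\lambda_k$ for $j=k$ and $(\lambda_k-\lambda_j)c_j$ for $j\ne k$,
and the left side of \eqref{eq:norm} becomes $2(c_k-1)$. Therefore
\begin{align}
\hat\lambda_k-\lambda_k
&=\beta_k^\top(\Delta_\Gamma-\lambda_k\Delta_\Sigma)\beta_k+O_P(\delta^2),
\label{eq:value}\\
\hat\beta_k-\beta_k
&=\sum_{j\ne k}
\frac{\beta_j^\top(\Delta_\Gamma-\lambda_k\Delta_\Sigma)\beta_k}
{\lambda_k-\lambda_j}\,\beta_j
-\frac{\beta_k^\top\Delta_\Sigma\beta_k}{2}\,\beta_k+O_P(\delta^2).
\label{eq:vector}
\end{align}
By Proposition \ref{means}, $\bE r_k=(\Gamma-\lambda_k\Sigma)\beta_k=0$,
$\bE(\beta_k^\top T\beta_k)=1$, and
\[
(\Delta_\Gamma-\lambda_k\Delta_\Sigma)\beta_k=\Pn r_k+O_P(\delta^2),\qquad
\beta_k^\top\Delta_\Sigma\beta_k=\Pn(\beta_k^\top T\beta_k-1)+O_P(\delta^2).
\]
Substitution in \eqref{eq:value} and \eqref{eq:vector} gives the theorem. The
second moments are finite because $\xi_k$ and $\Upsilon_k$ are affine in $T$ and
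$W$.
\end{proof}

\section{Proof of Proposition \ref{equal}}
\label{proof:equal}

\begin{proof}
The derivation of \eqref{eq:value} and \eqref{eq:vector} used nothing about
$\Delta_\Gamma$ and $\Delta_\Sigma$ except that they are symmetric and
$O_P(\delta)$, and $\hat\Sigma$ does not depend on the slices. So it suffices to
show that $\Delta_\Gamma=\Pn g+o_P(\delta)$ for some $g$ with mean zero and finite
second moments.

The $u_i=F(y_i)$ are uniform on $[0,1]$ and almost surely have the same ranks as
the $y_i$. Let $S_q$ be the sum of the $\bx_i$ with ranks at most $q$. Fix
$t=h/H$ with $0<h<H$, and put $q=\lfloor nt\rfloor$ and $N=\#\{i:u_i\le t\}$.
Let $I$ be the set of indices that occur in exactly one of $S_q$ and $S_N$. Then
$|I|=|q-N|=O_P(\sqrt n)$. Each $u_i$ with $i\in I$ lies between $t$ and the
$q$-th order statistic, which tends to $t$ in probability. By continuity,
$\sum_{i\in I}(\bm(u_i)-\bm(t))=o_P(\sqrt n)$.

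Given $u_1,\ldots,u_n$, the set $I$ is fixed and the vectors $\bx_i-\bm(u_i)$ are
independent and centered. Put $w_i=\bE(\|\bx_i\|^2\,|\,u_i)$, so that
$\bE w_i^2\le\bE\|\bx\|^4$. The conditional mean square of
$\sum_{i\in I}(\bx_i-\bm(u_i))$ is at most
\[
\sum_{i\in I}w_i\le|I|^{1/2}\Big(\sum_{i=1}^nw_i^2\Big)^{1/2}=O_P(n^{3/4}),
\]
so this sum is also $o_P(\sqrt n)$. Hence $S_q=S_N+(q-N)\bm(t)+o_P(\sqrt n)$,
that is,
\[
\tfrac1nS_{\lfloor nh/H\rfloor}=\Pn\varphi_h+o_P(\delta),\qquad
\varphi_h=\bx\,\one_{\{u\le t\}}+\big(t-\one_{\{u\le t\}}\big)\bm(t).
\]
The first relation also holds for $h=0$ and $h=H$, with $\varphi_0=0$ and
$\varphi_H=\bx$.

For a bundle $A$ made of the slices $a+1,\ldots,b$, we have $\pi_A=(b-a)/H$ and
$n_A/n=\pi_A+O(1/n)$. With $d_A=\bm_A-\bmu$, it follows that
\[
\hat\bm_A-\bar\bx=d_A+\Pn\psi_A+o_P(\delta),\qquad
\psi_A=\frac{\varphi_b-\varphi_a}{\pi_A}-\bx-d_A,
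\]
where $\psi_A$ has mean zero and finite second moments. Taking outer squares and
summing over the bundles gives the claim, with
$g=\frac1{L+1}\sum_A\pi_A(\psi_Ad_A^\top+d_A\psi_A^\top)$.
\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem{Anderson1963}
T.~W. Anderson.
Asymptotic theory for principal component analysis.
{\em Annals of Mathematical Statistics}, 34:122--148, 1963.

\bibitem{CookZhang2014}
R.~D. Cook and X.~Zhang.
Fused estimators of the central subspace in sufficient dimension reduction.
{\em Journal of the American Statistical Association}, 109:815--827, 2014.

\bibitem{GLO2020}
A.~Greenbaum, R.-C. Li, and M.~L. Overton.
First-order perturbation theory for eigenvalues and eigenvectors.
{\em SIAM Review}, 62:463--482, 2020. arXiv:1903.00785.

\bibitem{HallHorowitz2007}
P.~Hall and J.~L. Horowitz.
Methodology and convergence rates for functional linear regression.
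{\em Annals of Statistics}, 35:70--91, 2007.

\bibitem{HornJohnson}
R.~A. Horn and C.~R. Johnson.
{\em Matrix Analysis}. Cambridge University Press, second edition, 2013.

\bibitem{HsingCarroll1992}
T.~Hsing and R.~J. Carroll.
An asymptotic theory for sliced inverse regression.
{\em Annals of Statistics}, 20:1040--1061, 1992.

\bibitem{KokoszkaReimherr2013}
P.~Kokoszka and M.~Reimherr.
Asymptotic normality of the principal components of functional time series.
{\em Stochastic Processes and their Applications}, 123:1546--1562, 2013.

\bibitem{Li1991}
K.-C. Li.
Sliced inverse regression for dimension reduction (with discussion).
{\em Journal of the American Statistical Association}, 86:316--342, 1991.

\bibitem{Magnus1985}
J.~R. Magnus.
On differentiating eigenvalues and eigenvectors.
{\em Econometric Theory}, 1:179--191, 1985.

\bibitem{Portier2016}
F.~Portier.
An empirical process view of inverse regression.
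{\em Scandinavian Journal of Statistics}, 43:827--844, 2016.
Numbering as in arXiv:1409.0752.

\bibitem{Prendergast2005}
L.~A. Prendergast.
Influence functions for sliced inverse regression.
{\em Scandinavian Journal of Statistics}, 32:385--404, 2005.

\bibitem{PrendergastSmith}
L.~A. Prendergast and J.~A. Smith.
Influence functions for linear discriminant analysis: Sensitivity analysis and
efficient influence diagnostics. arXiv:1909.13479, 2019.

\bibitem{ZYW}
N.~Zhang, Z.~Yu, and Q.~Wu.
Overlapping sliced inverse regression for dimension reduction.
arXiv:1806.08911, 2018.

\bibitem{ZhuZhuFeng2010}
L.-P. Zhu, L.-X. Zhu, and Z.-H. Feng.
Dimension reduction in regressions through cumulative slicing estimation.
{\em Journal of the American Statistical Association}, 105:1455--1466, 2010.

\bibitem{ZhuNg1995}
L.-X. Zhu and K.~W. Ng.
Asymptotics of sliced inverse regression.
{\em Statistica Sinica}, 5:727--736, 1995.

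\end{thebibliography}

\end{document}
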